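# Federated Learning Is as Hard as Averaging on Every Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a wireless network communicate to train a non-convex model? We answer this for all memoryless multiple-access channels under mild regularity conditions, allowing fading, unequal devices, power budgets, arbitrary interactive coding, and unlimited local computation. Let $R(\delta)$ be the number of channel uses per coordinate needed to average $N$ unit vectors with error $\delta$. We prove that, in high dimension and for small $\varepsilon$, finding an $\varepsilon$-stationary point takes

$$\frac{L\Delta}{\varepsilon^2}\,\sup_{\delta}\ \delta R(\delta)$$

channel uses per model parameter, up to a factor $O(\log^2 N)$. The converse loses only an absolute constant. It turns any training protocol into an averaging protocol for the same channel. As an application, we determine up to constants the optimal training times of device scheduling and of over-the-air aggregation under Rayleigh fading.

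## I. Introduction

In wireless federated learning (FL), devices train a common model over a shared uplink, and this link often determines the training time. The usual design method fixes a learning algorithm and an access scheme, derives a convergence bound, and allocates radio resources to minimize that bound. Perazzone, Wang, Ji, and Chan [1] do this for FedAvg over a time-division fading channel. They leave open the trade-off between the quality and the speed of global updates, and they propose studying multiple-access schemes.

Minimizing one algorithm's upper bound does not reveal how fast a network can learn. A better protocol might use feedback, code across rounds, or never send a gradient. A lower bound must exclude all such protocols. This is difficult because the channel itself can compute, and even the capacity of averaging is unknown for most channels.

We avoid that obstacle by comparing learning directly with averaging. Our contributions are the following.

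1. We give a training algorithm that can use any averaging protocol. It makes coarse updates often and accurate updates rarely (Theorem 2).
2. We prove that any training protocol yields an averaging protocol on the same channel, within the same per-device budgets (Theorem 3). This is the main technical result.
3. We deduce the optimal training time of every channel up to $O(\log^2N)$ (Theorem 1), and of two fading models up to constants (Corollary 1).

Section II reviews earlier work, and Section III states the model and main theorem. Sections IV and V give the two directions, and Section VI applies them. The longer proofs are in the Appendix.

## II. Related Works

Scheduling policies that optimize a convergence bound appear in [1]–[3]. Over-the-air FL [4]–[6] uses the superposition of signals, following computation coding [7]. These FL papers analyze particular algorithms.

The closest wireless converses are those of Jha, Mayekar, and Tyagi [8] and Jha [9]. They treat convex stochastic optimization over Gaussian channels, with devices encoding the answers of a noisy gradient oracle. Their hard losses are affine, so the difficulty is statistical. Here each device knows its entire loss, the channel is arbitrary, and the difficulty comes from iteration.

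For non-convex losses, $\Theta(L\Delta/\varepsilon^2)$ gradient queries are optimal [10]. For finite sums, SPIDER [11] uses $O(N+\sqrt N L\Delta/\varepsilon^2)$ component queries, and Peng, Tang, and Jia [12] proved this optimal under individual smoothness. Query bounds do not constrain devices that may send arbitrary functions of their data. The bandwidth lower bounds of [13] restrict the messages to sparsified vectors. Bit lower bounds for unrestricted protocols appear in [14]–[16], for convex problems on noiseless links. We know of no earlier characterization for general channels.

Several of our tools are borrowed. Averaging under communication constraints is studied in [17]. Our algorithm combines the gradient differences and normalized steps of [11] with binary-tree summation [18]. Lemma 1 uses modulo modulation as in [19], and the digit packing in Appendix C follows [9]. The converse draws on chain functions [10], pointer chasing [20], round elimination [21], information bounds for set intersection [22], and strong data processing [23].

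## III. Problem Formulation

There are $N\ge2$ devices. Device $n$ knows $f_n:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_nf_n$. With probability at least $2/3$, the server must output $x$ with $\|\nabla f(x)\|\le\varepsilon$. Put $K=L\Delta/\varepsilon^2$ and assume $K\ge1$. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Losses).** Each $f_n$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f_n(0)\|\le L\Delta/\varepsilon$.

The last condition only limits the cost of initialization. Our hard instances have $\|\nabla f_n(0)\|=O(\varepsilon)$.

In slot $t$, an i.i.d. state $\omega_t$ is drawn. The server observes it and announces an action, such as a schedule. Device $n$ observes a fixed function of $\omega_t$ and sends $X_{n,t}$. The server receives $Y_t$, drawn from an **arbitrary fixed kernel** given the state, action, and inputs. Fading that nobody observes is part of this kernel.

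As in [1], computation and the downlink are free, so the server may broadcast all its observations after each slot. All parties share randomness and may use any measurable strategies. Each device has a bounded nonnegative cost function, a zero-cost idle input, and a budget $\bar P_n>0$. In a protocol of $T$ slots, its expected total cost must be at most $\bar P_nT$ on every admissible instance.

**Assumption 2 (Channel).**

(a) Ignoring costs, each device can convey a bit in finitely many slots with maximal error probability below $1/2$.

(b) For every $m$, each device's inputs can be rounded to $m^{O(1)}$ values without increasing cost. The resulting total variation change in the output, maximized over inputs and actions and averaged over states, is $o(1/m)$.

Part (b) holds for finite input alphabets. It also holds for Gaussian channels with integrable fading and finite peak power, by rounding toward zero on a grid of spacing $m^{-2}$.

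Let $T^*(d)$ be the least number of slots that solves every instance satisfying Assumption 1, and set

$$\tau_-=\liminf_{d\to\infty}T^*(d)/d,\qquad \tau_+=\limsup_{d\to\infty}T^*(d)/d .$$

In the *averaging problem*, device $n$ holds $v_n\in\mathbb R^D$ with $\|v_n\|\le1$. Let $R(\delta)$ be the infimum of the rates $\varrho$ such that $\varrho D$ slots suffice to estimate $\frac1N\sum_n v_n$ within distance $\delta$, with worst-case failure probability tending to zero as $D\to\infty$. The channel and budgets are the same as for training. Define

$$\Gamma=\sup_{0<\delta\le1}\delta R(\delta).$$

**Theorem 1.** *For every channel satisfying Assumption 2 and every $K\ge CN$,*

$$cK\Gamma\ \le\ \tau_-\ \le\ \tau_+\ \le\ CK\Gamma\log^2N .$$

The constants do not depend on the channel, the budgets, or $N$. Theorems 2 and 3 also apply when $K<CN$.

## IV. Convergence Analysis

Let $a=\varepsilon/4$ and $t_0=\lceil4K\rceil$. Choose weights $\alpha_j>0$ with $\sum_{j\ge0}\alpha_j\le1$. Define

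$$g_n(t)=\frac{t}{t_0}\nabla f_n(0)\quad(t\le t_0),\qquad g_n(t)=\nabla f_n(x_t)\quad(t\ge t_0),$$

where $x_{t_0}=0$.

**Algorithm 1 (Multiscale gradient tracking).** Set $\hat g(0)=0$. For $t=1,\dots,\lfloor16K\rfloor$:

1. Let $2^j$ be the largest power of two dividing $t$.
2. Average the vectors $(g_n(t)-g_n(t-2^j))/(2^ja)$ with accuracy $\alpha_j2^{-j}$, obtaining $\hat u$.
3. Set $\hat g(t)=\hat g(t-2^j)+2^ja\hat u$.
4. If $t\ge t_0$ and $\|\hat g(t)\|\le3a$, output $x_t$. If $t\ge t_0$ and $\|\hat g(t)\|>3a$, set $x_{t+1}=x_t-\frac aL\hat g(t)/\|\hat g(t)\|$.

**Theorem 2.** *Algorithm 1 gives*

$$\tau_+\le16K\sum_{j\ge0}2^{-j}R(\alpha_j2^{-j}).\tag{1}$$

The next lemma shows that only $O(\log N)$ scales matter.

**Lemma 1.** *Let $\delta_0=1/(200N)$. For every channel and every $\delta\le\delta_0$,*

$$R(\delta)\le CR(\delta_0)\big(1+\log(\delta_0/\delta)\big).$$

Both proofs are in Appendix A.

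## V. A Converse for All Protocols

**Theorem 3.** *For every channel satisfying Assumption 2 and every $\delta\in[C/K,1]$,*

$$\tau_-\ge cK\,\delta R(\delta).$$

The proof, in Appendix B, builds losses with about $\delta K$ stages. In each stage, the average of vectors held by half of the devices is an address in a huge table held by the other half. The entry at that address unlocks the next stage. Any successful protocol must narrow down these addresses one after another.

To average real vectors, the devices simulate the earlier stages from shared randomness, insert random projections of their vectors, and run a single stage on the real channel. Repeating this with fresh projections determines the average.

*Proof of Theorem 1.* Lemma 1 gives $\Gamma\le C\sup_{\delta\ge\delta_0}\delta R(\delta)$. Theorem 3 covers this range when $K\ge CN$, which proves the lower bound.

For the upper bound, let $\ell=\lceil2\log_2N\rceil$. Take $\alpha_j=1/(2\ell)$ for $j<\ell$ and $\alpha_j=2^{\ell-j-2}$ otherwise. Each of the first $\ell$ terms of the sum in (1) is at most $2\ell\Gamma$. By Lemma 1 and $R(\delta_0)\le200N\Gamma$, the others total at most $C\sum_{j\ge\ell}j2^{-j}N\Gamma\le C\Gamma$. ∎

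## VI. Device Scheduling Versus Superposition

Let the gains $h_n(t)$ and the noise $Z_t$ be independent standard complex Gaussians. The server knows all gains, and each device knows its own. Every device has average power $\bar P\ge1$ and a finite peak power $P_{\max}\ge N\bar P$. We compare two uplinks.

- **Scheduling**, the time-division access used in [1]: the server selects a device $n$ and receives $h_n(t)X_{n,t}+Z_t$.
- **Superposition**: the server receives $\sum_nh_n(t)X_{n,t}+Z_t$.

**Corollary 1.** *For $K\ge C\sqrt N$, with absolute implied constants,*

$$\tau_\pm^{\rm sched}=\Theta\!\left(\frac{\sqrt N\,K}{\log(1+N\bar P)}\right),\qquad \tau_\pm^{\rm super}=\Theta\!\left(\frac{K}{\log(1+N\bar P)}\right).$$

The proof is in Appendix C. No combination of selection probabilities, power control, compression, and local training can remove the factor $\sqrt N$ from a scheduled uplink.

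## VII. Conclusions and Future Works

The time needed for non-convex FL is governed by one number, $\sup_\delta\delta R(\delta)$. This answers the quality-versus-speed question of [1] in the minimax sense: an update of relative accuracy about $\delta$ should be made about once every $1/\delta$ steps. It also shows that a physical layer designed only for averaging loses at most $O(\log^2N)$ against any joint design.

The results take $d\to\infty$ with the network and $K$ fixed, and they assume a free downlink. The function $R$ is defined operationally and must still be estimated for each channel. Finite-dimensional bounds, channels with memory, and the remaining logarithmic gap are open.

## Appendix

### A. Proofs of Theorem 2 and Lemma 1

*Proof of Theorem 2.* We always have $\|g_n(t)-g_n(t-1)\|\le a$. Hence every averaging call has admissible inputs and respects the budgets. As $d\to\infty$, all calls succeed with probability tending to one.

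The recursion for $\hat g(t)$ uses each level at most once, so its error is at most $a\sum_j\alpha_j\le a$. Any output therefore has gradient norm at most $4a=\varepsilon$. Each step satisfies

$$f(x_{t+1})\le f(x_t)-\frac aL\big(\|\hat g(t)\|-a\big)+\frac{a^2}{2L}\le f(x_t)-\frac{3a^2}{2L}.$$

There are thus fewer than $11K$ steps, and the algorithm outputs by time $16K$. Level $j$ is called at most $16K2^{-j}$ times. ∎

*Proof of Lemma 1.* One call gives error $\delta_0$. It suffices to show that a further call in dimension $D'=400D$ halves the error bound.

Let $u$ be the average and $\hat u$ its current estimate. Suppose $e=u-\hat u$ has norm at most $r$. Draw a shared $D'\times D$ standard Gaussian matrix $G$. Device $n$ reduces $Gv_n/(Nr)$ modulo $2\pi$ into $[-\pi,\pi)^{D'}$. After normalization, averaging with accuracy $\delta_0$ gives the sum of these vectors within $\pi\sqrt{D'}/200$.

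The server subtracts $G\hat u/r$ and takes coordinatewise sines. The result $\zeta$ is within $\pi\sqrt{D'}/200$ of $\sin(Ge/r)$. It then adds $rG^\top\zeta/D'$ to $\hat u$.

The component of $rG^\top\sin(Ge/r)/D'$ along $e$ concentrates at $\exp(-\|e\|^2/2r^2)\,e$. Given $Ge$, the orthogonal component is Gaussian, and its norm is at most $(1/20+o(1))r$ with probability tending to one. Also $\|G\|\le2\sqrt{D'}$ with probability tending to one. The new error is therefore at most

$$\big(1-\exp(-1/2)+1/20+\pi/100+o(1)\big)r<r/2 .\qquad∎$$

### B. Proof of Theorem 3

Assume $\tau_-<\infty$, and take training protocols with $d\to\infty$ and $T/d\to\tau_-$. Round their inputs using Assumption 2(b) with $m=d$. Since $T=O(d)$, this changes success probabilities by $o(1)$ and expected costs by $o(d)$.

Split the devices into groups $A$ and $B$, each of size at least $N/3$. A bar denotes an average over $A$. Let $k=\lfloor c\delta K\rfloor\ge2$ and $r=10^7$.

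Let $\mathcal S$ be the compact set of $|A|\times|A|$ matrices $\Sigma\succeq I$ whose diagonal entries are at most $(3r/\delta)^2$ and whose average entry lies in $[r^2,(1.5r)^2]$. Fix $\Sigma\in\mathcal S$. Asymptotic notation in $d$ may depend on $N,K,\delta$, and the channel, but is uniform in $\Sigma$. *Nearly independent* means within $o(1)$ of a product law in total variation.

#### 1) Random data

Let $q=d^{10}$. Choose *keys* $\kappa(i,c)$, indexed by $(i,c)\in[q]\times[q^2]$, of norm $2$ and pairwise distance at least $2$ in $\mathbb R^m$, where now $m=O(\log d)$. Put $d'=d-k(m+1)$. Let $\mathcal N$ be a maximal $0.01$-separated subset of the ball of radius $2r$ in $\mathbb R^{d'}$.

A *$\Sigma$-tuple* is a centered Gaussian family $(w_n)_{n\in A}$ in $\mathbb R^{d'}$ with $\mathbb E\,w_nw_{n'}^\top=\Sigma_{nn'}I/d'$. Independently draw a $\Sigma$-tuple $w_1$ and, for each $j\in[k]$:

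- a uniform index $i_j\in[q]$;
- for each $i\in[q]$, uniform tags $a_j(i),b_j(i)\in[q^2]$ and a $\Sigma$-tuple $U_j(i)$;
- for each $i\in[q]$ and $n\in A$, noise $\xi_{n,j}(i)\sim N(0,I/(200^2d'))$;
- for each $z\in\mathcal N$, an entry $H_j(z)$, which is a uniform key with probability $300^{-d'}$ and blank otherwise.

Define

$$\kappa_j=\kappa(i_j,a_j(i_j)),\qquad w_{j+1}=U_j(i_j),\qquad \sigma_j=(\kappa_j,w_{j+1}).$$

Let $z_j$ be the point of $\mathcal N$ nearest to $\bar w_j$.

Device $n\in A$ holds $\bar w_1$, all tags $a_j$, and the vectors $V_{n,j}(i)=U_{n,j}(i)+\xi_{n,j}(i)$. Every device in $B$ holds all the tables $b_j$ and $H_j$.

To *plant stage $j$* is to overwrite $b_j(i_j)$ by $a_j(i_j)$ and $H_j(z_j)$ by $\kappa_j$. Let $\mathsf P$ be the experiment with every stage planted. Let $\mathsf Q_j$ be the experiment with only the stages before $j$ planted.

Bounding the Gaussian density by its maximum gives, for $g\sim N(0,\varrho^2I/d')$ and any point $v$,

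$$\Pr(\|g-v\|\le t)\le(2t/\varrho)^{d'}.\tag{2}$$

Since $\|\bar w_j\|\le2r$ except with exponentially small probability, every fixed $\mathcal L\subset\mathcal N$ with $|\mathcal L|\le10^{5d'}$ satisfies

$$\Pr(z_j\in\mathcal L)=e^{-\Omega(d)}.\tag{3}$$

#### 2) The losses

The variables are $x\in\mathbb R^{d'}$, $y_j\in\mathbb R^m$, and $s_j\in\mathbb R$ for $j\in[k]$. We choose a large absolute constant $\Lambda$, and then a larger one $M$. The following functions have Lipschitz derivatives, with dimension-free constants.

- $\beta(v)=(1-4\|v\|^2)_+^2$, which has $\|\nabla\beta\|\le4$.
- $\chi$ is a radial cutoff, equal to $1$ for $\|v\|\le1/2$ and to $0$ for $\|v\|\ge1$.
- $\phi$ is a bounded, $1$-Lipschitz radial map, equal to the identity for $\|v\|\le4r$.
- $\theta(0)=0$ and $\theta'(s)=\min(\Lambda s,3/2)$.
- $\psi(0)=0$, and $\psi'$ equals $1$ on $[-2M,2M]$, falls linearly to $0$ at $\pm(2M+1)$, and vanishes beyond.
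- $\gamma_j(s)=(1-4\operatorname{dist}(s,D_j)^2/M^2)_+^2$, where $D_j=\{s:s_j\le M,\ s_l\ge2M\text{ for }l<j\}$.

The sets $D_j$ are convex and at mutual distance at least $M$. Hence at most one $\gamma_j$ is nonzero at any point.

Call a nonblank entry $(j,z)$ *isolated* if no other nonblank entry $(l,z')$ has $\|z-z'\|<1$. Define

$$\eta_j(x)=\sum_{z:\,(j,z)\text{ isolated}}\beta(x-z)H_j(z),$$

$$u_n(y,s)=\gamma_1(s)\bar w_1+\sum_{j=2}^k\gamma_j(s)\sum_{i,c}\chi\big(y_{j-1}-\kappa(i,c)\big)V_{n,j-1}(i).$$

Let $Z_j^A(v)=\sum_i\beta(v-\kappa(i,a_j(i)))$, and define $Z_j^B$ in the same way from $b_j$. Set

$$F_n=-\Lambda\langle u_n(y,s),\phi(x)\rangle-\sum_j\psi(s_j)Z_j^A(y_j)\qquad(n\in A),$$

$$F_B=\frac\Lambda2\|x\|^2+\sum_j\Big[\tfrac12\|y_j\|^2-\langle\eta_j(x),\phi(y_j)\rangle+\theta(s_j)-\psi(s_j)Z_j^B(y_j)\Big],$$

and $F=F_B+|A|^{-1}\sum_{n\in A}F_n$.

**Lemma 2.** *Under $\mathsf P$, the following hold with probability $1-o(1)$. The functions $F_n$ and $F_B$ are $C/\delta$-smooth and have gradient norm at most $C$ at the origin. Also $F(0)-\inf F\le Ck$. Every point with $\|\nabla F\|\le0.01$ satisfies $\|y_k-\kappa_k\|<1/2$.*

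*Proof.* Gaussian concentration and union bounds give the following with probability $1-o(1)$.

- All $\|V_{n,j}(i)\|\le4r/\delta$, all $\|\bar V_j(i)\|\le3r$, all $\|\bar w_j\|\le2r$, and all noise vectors have norm at most $0.01$.
- We have $a_j(i)\ne b_j(i)$ whenever $i\ne i_j$.
- Every $(j,z_j)$ is isolated. Indeed, a unit ball contains at most $201^{d'}$ net points, and the planted points are far apart by (2).

Each sum in the losses has terms with disjoint supports or terms in disjoint blocks of variables. This gives the smoothness bounds. At the origin, the only possible nonzero gradient contributions are $-\Lambda\bar w_1$ and a single $-\eta_j(0)$. The gap bound holds because $F(0)=0$, $\theta\ge0$, and $\phi,\psi$ are bounded.

Now suppose $\|\nabla F\|\le0.01$. The function $Z_j=Z_j^A+Z_j^B$ has a bump of height $2$ at $\kappa_j$, and its other bumps have height at most $1$. The coupling $\Lambda\langle\bar u,\phi(x)\rangle$ has $s_j$-derivative at most $C_1/M$ and $y_j$-gradient at most $C_1$ in norm, where $C_1$ does not depend on $M$. For large $M$, therefore,

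$$|\theta'(s_j)-\psi'(s_j)Z_j(y_j)|\le0.1\quad\text{for all }j.\tag{4}$$

If $s_j\ge M$, then (4) gives $Z_j\ge1.4$, so $\|y_j-\kappa_j\|<1/2$. If moreover $s_j\le2M$, then $Z_j\in[1.4,1.6]$, where direct calculation gives $\|\nabla Z_j\|\ge4$. The $y_j$-gradient then has one term of norm at least $4M$, while the others total at most $C_1+5$. This is impossible. Hence each $s_j$ is below $M$ or above $2M$.

Suppose $j$ is the first index with $s_j<M$. Then $\bar u=\bar V_{j-1}(i_{j-1})$, or $\bar u=\bar w_1$ if $j=1$. In both cases $\|\bar u-z_j\|\le0.02$.

For large $\Lambda$, the $x$-gradient gives $\|x-\phi'(x)^\top\bar u\|\le0.01$, where $\phi'$ is the Jacobian. Thus $\|x\|<4r$, so $\phi'(x)=I$ and $\|x-z_j\|\le0.03$. It follows that $\|\eta_j(x)-\kappa_j\|\le0.02$. The coupling does not depend on $y_j$ at this $s$, so

$$\|y_j-\phi'(y_j)^\top\eta_j(x)-\psi(s_j)\nabla Z_j(y_j)\|\le0.01.\tag{5}$$

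There are two cases.

- If $Z_j(y_j)\le1$, then (4) gives $|s_j|\le1.1/\Lambda$. Since $\|\nabla Z_j\|\le8$, (5) gives $\|y_j-\kappa_j\|\le0.04$.
- If $Z_j(y_j)>1$, then (4) gives $s_j>0$. The vector $-\psi(s_j)\nabla Z_j(y_j)$ is then a nonnegative multiple of $y_j-\kappa_j$, and (5) gives $\|y_j-\kappa_j\|\le0.03$.

In both cases $Z_j(y_j)>1.9$ and $\psi'(s_j)=1$, contradicting (4). So every $s_j>2M$, which proves the claim. ∎

Let $\alpha=100\varepsilon$ and $\lambda=c\delta L$. Give device $n\in A$ the loss $\frac N{|A|}\frac{\alpha^2}\lambda F_n(\lambda\,\cdot/\alpha)$, and each device in $B$ the loss $\frac N{|B|}\frac{\alpha^2}\lambda F_B(\lambda\,\cdot/\alpha)$. With a small enough constant in $k$, Assumption 1 holds on the event of Lemma 2. On inadmissible losses, extend the strategies arbitrarily.

Under $\mathsf P$, the protocol therefore identifies $i_k$ with probability at least $2/3-o(1)$. The expected cost of device $n$ is at most $\bar P_nT+o(d)$.

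#### 3) Later stages are hidden

Let $\Pi_t$ consist of the protocol's shared randomness and all states, actions, channel inputs, and outputs through slot $t$. Given the shared randomness, states, and channel noise, $\Pi_T$ takes at most $e^{I_0}$ values, where $I_0=O(d\log d)$. It therefore carries at most $I_0$ nats about the data, also conditionally on any part of the data.

Let $\Omega$ consist of $w_1$ and all $i_j,a_j,U_j$. Let $\Theta_j$ be $\Omega$ with the tuple $w_j$ deleted.

**Lemma 3.** *Under $\mathsf Q_j$:*

*(a) $\sigma_{\ge j}$ is nearly independent of $(w_1,\sigma_{<j},\Pi_T)$;*

*(b) $w_{j+1}$ is nearly independent of $(\Theta_{j+1},\Pi_T)$.*

*Proof.* For $l\ge j$, the index $i_l$ is independent of the tables and of $\Pi_T$. The $q$ rows $(a_l(i),U_l(i))$ are independent, so

$$I(\sigma_l;\Pi_T\mid w_1,\sigma_{<l})\le I_0/q.$$

The chain rule and Pinsker's inequality give (a).

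For (b), we use Gaussian strong data processing. If $(U,V)$ is jointly Gaussian with largest canonical correlation $\vartheta$, and $U-V-\Pi$ is a Markov chain, then $I(U;\Pi)\le\vartheta^2I(V;\Pi)$. This is the entropy contraction of the Ornstein–Uhlenbeck semigroup [24, Ch. 5]. For the pair $(U_j(i),V_j(i))$, the value $\vartheta$ is bounded away from $1$ independently of $d$.

Let $W$ be $\Omega$ without $i_j$, and let $W_{-i}$ also omit $U_j(i)$. Put $J_i=I(U_j(i);\Pi_T\mid W_{-i})$. Given $W_{-i}$, the history depends on $U_j(i)$ only through $V_j(i)$. Hence

$$J_i\le\vartheta^2I(V_j(i);\Pi_T\mid W_{-i})=\vartheta^2\big[J_i+I(V_j(i);\Pi_T\mid W)\big].$$

The $V_j(i)$ are independent given $W$, so $\sum_iJ_i\le I_0/(1-\vartheta^2)$. Thus $I(w_{j+1};\Theta_{j+1},\Pi_T)=q^{-1}\sum_iJ_i=o(1)$. ∎

#### 4) Every address must enter a list

Let $E(\Pi_t)$ be the set of tables of $B$ that would produce the inputs of $B$ recorded in $\Pi_t$. Let $\mu$ and $\mu_j$ be the laws of these tables given $\Omega$, under $\mathsf P$ and $\mathsf Q_j$ respectively. The data of $A$ have the same law in both experiments. Given $\Omega$, the likelihood ratio of $\mathsf P$ to $\mathsf Q_j$ at a history is therefore $\mu(E)/\mu_j(E)$.

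Fix $(z_l,\kappa_l)_{l<j}$, which determines $\mu_j$. Call $z$ *critical* for a set $E$ if $\mu_j(E)\ge e^{-d^2}$ and

$$\mathbb E\big(1-\mu(E)/\mu_j(E)\big)_+>1/d,$$

where $z_j$ is set to $z$ and the expectation is over fresh $\sigma_{\ge j}$.

We claim that at most $d^8/p^2$ points are critical, where $p=300^{-d'}q^{-3}$. If a vector $X$ has independent coordinates and $\Pr(E)\ge e^{-2d^2}$, then

$$\sum_i\mathrm{KL}\big(\mathrm{law}(X_i\mid E)\,\|\,\mathrm{law}(X_i)\big)\le2d^2 .\tag{6}$$

Overwriting $X_i$ by $v$ multiplies $\Pr(E)$ by $\Pr(X_i=v\mid E)/\Pr(X_i=v)$. Call the overwrite *bad* if this factor is below $1-d^{-2}$.

Pass from $\mu_j$ to $\mu$ by overwriting first the tags, then $H_{j+1},\dots,H_k$, and finally $H_j$. Until a bad overwrite occurs, (6) applies. Pinsker's inequality then gives the following.

- A tag overwrite has a fresh uniform position and value. Its factor has expected distance at most $2d/\sqrt q$ from $1$, so it is bad with probability at most $2d^{-2}$.
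- For a fixed key, at most $d^6/p^2$ positions of a table $H_l$ are bad. By (3), the overwrites with $l>j$ are bad with probability $e^{-\Omega(d)}$.
- By the same count, at most $d^8/p^2$ values of $z$ make the last overwrite the first bad one with probability above $d^{-2}$.

For every other $z$, the expected deficit is $O(kd^{-2})<1/d$. This proves the claim.

For $t<T$, put $z$ in the *list* $\mathcal L_j(\Pi_t)$ if, with probability above $d^{-2}$ over $\omega_{t+1}$, some value of the next inputs of $B$ makes $z$ critical for $E(\Pi_{t+1})$. There are $d^{O(1)}$ such input values. Since $300^2<10^5$, for large $d$ we have

$$\Big|\bigcup_{t<T}\mathcal L_j(\Pi_t)\Big|\le10^{5d'}.\tag{7}$$

Let $\rho_j$ be the first $t$ with $z_j\in\mathcal L_j(\Pi_t)$, and let $\rho_j=T$ if there is none.

**Lemma 4.** *The laws of $(\Omega,\Pi_{\rho_j})$ under $\mathsf P$ and $\mathsf Q_j$ differ by $o(1)$ in total variation. Under $\mathsf P$, we have $\rho_1\le\dots\le\rho_k$ with probability $1-o(1)$, and $\rho_k<T$ with probability at least $2/3-o(1)$.*

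*Proof.* With $E=E(\Pi_{\rho_j})$, the distance equals $\mathbb E_{\mathsf Q_j}(1-\mu(E)/\mu_j(E))_+$.

Summing over input sequences shows that $\mu_j(E)<e^{-d^2}$ has probability at most $e^{I_0-d^2}$. No point is critical at time zero, and $z_j$ is unlisted before $\rho_j$. So $z_j$ is critical for $E$ with probability at most $Td^{-2}$. By Lemma 3(a), we may replace $\sigma_{\ge j}$ by a fresh copy at cost $o(1)$. The remaining contribution is at most $1/d$. This proves the first claim.

Under $\mathsf Q_j$, Lemma 3(a), (3), and (7) show that $z_{j+1}$ is ever listed with probability $o(1)$. By the first claim, under $\mathsf P$ it is listed by time $\rho_j$ with probability $o(1)$. This gives the ordering.

Under $\mathsf Q_k$, the output identifies $i_k$ with probability at most $1/q$. Hence, under $\mathsf P$, it does so while $\rho_k=T$ with probability $o(1)$. This gives the last claim. ∎

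#### 5) Running one stage on real data

By Assumption 2(a) and repetition, $b$ bits can be delivered in $O(b\log b)$ slots with total failure probability tending to zero as $b\to\infty$. We call these *side messages*.

**Lemma 5.** *Suppose the devices of $A$ hold a $\Sigma$-tuple $w$, with $\Sigma$ public. There is a protocol of bounded length that outputs at most $10^{5d'}$ points, one of which is within $0.01$ of $\bar w$ with probability at least $1/6-o(1)$. Its expected length is at most $2T/(k-1)+o(d)$. The expected cost of device $n$ is at most $2\bar P_nT/(k-1)+o(d)$.*

*Proof.* Choose $j$ uniformly from $\{2,\dots,k\}$. From shared randomness alone, simulate $\mathsf P$ through time $\rho_{j-1}$. Keep $(\Theta_j,\Pi_{\rho_{j-1}})$ and substitute the real tuple $w$ for $w_j$.

By Lemmas 3(b) and 4 for stage $j-1$, this substitution changes the law of $(\Omega,\Pi_{\rho_{j-1}})$ by $o(1)$. By Lemma 4 for stage $j$ and the ordering, the resulting law is also within $o(1)$ of its law under $\mathsf Q_j$.

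Given $\Omega$, the noises of the different devices of $A$ and the tables of $B$ are independent. Conditioning on a history imposes a separate consistency condition on each, so they remain independent. Each device of $A$ therefore resamples its own noise subject to its own condition. For this it needs only its own component of $w$. The tables of $B$ are drawn from $\mu_j(\cdot\mid E(\Pi_{\rho_{j-1}}))$ by shared randomness, which does not require $w$. If a conditioning event is null, use arbitrary data.

The parties now continue the training protocol on the real channel. Because the channel is memoryless, the whole experiment is within $o(1)$ of $\mathsf Q_j$. The server knows the tables and observations of $B$, so it can compute the lists $\mathcal L_j$.

It remains to stop without observing $\rho_j$. Run in blocks of $\lceil\sqrt d\rceil$ slots. After each block, every device reports that block's cost, rounded up to an integer. These side messages take $o(d)$ slots in total. Stop as soon as the $\mathsf Q_j$-probability that $\rho_j$ has been reached, given the starting time and the reports, is at least $1/2$. This happens by time $T$. Output the union of all lists up to the stopping time.

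At stopping, $\rho_j$ has been reached with probability at least $1/2$. By Lemma 4, $\rho_j=T$ has probability at most $1/3+o(1)$. This gives the success probability.

After each block other than the last, the conditional probability that $\rho_j$ is still ahead exceeds $1/2$, and the block's reported cost is part of the conditioning. The expected cost of these blocks is therefore at most twice the expected cost in $(\rho_{j-1},\rho_j]$, plus $O(\sqrt d)$ for rounding. The last block costs $O(\sqrt d)$.

By Lemma 4, the cost of this interval can be evaluated under $\mathsf P$ with error $o(d)$. Under $\mathsf P$, the intervals for different $j$ are disjoint with probability $1-o(1)$. Averaging over $j$ gives the cost bound. The same argument with unit costs bounds the length. ∎

#### 6) From lists to averages

Fix a large $d$ and let $D\to\infty$. Suppose the devices of $A$ hold $v_n\in\mathbb R^D$ with $\|v_n\|\le2$ and $\|\bar v\|\le\delta$. We show how to estimate $\bar v$ within $\delta/2$.

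Set $v_n'=(rv_n/\delta,\ r,\ e_n)\in\mathbb R^{D'}$, where the $e_n$ are orthonormal and $D'=D+1+|A|$. Their Gram matrix $\Sigma$ lies in $\mathcal S$. Quantized projections on $\lceil\log D\rceil$ shared Gaussian vectors give a consistent estimate $\hat\Sigma\in\mathcal S$ in $o(D)$ slots. Since $d$ is fixed and $\Sigma\succeq I$, the total variation distance between a $\Sigma$-tuple and a $\hat\Sigma$-tuple tends to zero in probability.

Draw $J=\lceil CD'/d'\rceil$ independent shared $d'\times D'$ matrices $G_t$ with $N(0,1/d')$ entries. Each $(G_tv_n')_{n\in A}$ is a $\Sigma$-tuple. Apply Lemma 5 to it, using $\hat\Sigma$, and call the output $\mathcal L^{(t)}$.

Take a $1$-net of the radius-$2r$ ball in $\mathbb R^{D'}$, of size at most $(1+4r)^{D'}$. A net point $v$ *survives* if $G_tv$ is within $3$ of $\mathcal L^{(t)}$ for at least $J/8$ values of $t$. The net point nearest to $\bar v'$ passes each test with probability at least $1/7$, independently across $t$ given $\hat\Sigma$. It therefore survives with probability tending to one.

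Let $\mathcal V$ be the span of the $v_n'$, and let $\varrho=1.2\cdot10^6$. The lists depend on the matrices $G_t$ only through their restrictions to $\mathcal V$. Condition on these restrictions and on the lists. By (2), a point at distance at least $\varrho$ from $\mathcal V$ passes the tests independently, each with probability at most

$$10^{5d'}(6/\varrho)^{d'}=2^{-d'}.$$

It survives with probability at most $2^{J-d'J/8}$. For a large enough absolute constant in $J$, a union bound shows that all survivors lie within $\varrho$ of $\mathcal V$, with probability tending to one.

The server takes a maximal $3\varrho$-separated set of survivors. Their projections on $\mathcal V$ are $\varrho$-separated, so there are at most $(1+4r)^N$ of them. One is within $3\varrho+1$ of $\bar v'$. The devices send rounded inner products with these points, in $o(D)$ slots. This lets the server select a point within $3\varrho+2\le r/2$ of $\bar v'$. Rescaling its first $D$ coordinates gives error at most $\delta/2$.

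By the law of large numbers, we may truncate the protocol at a fixed length. By Lemma 5, after padding with idle slots, all budgets are met at rate

$$\frac{CT}{kd}+o_{d\to\infty}(1).$$

Letting $d\to\infty$, every rate above $C\tau_-/(\delta K)$ suffices for this halving step.

Finally, let the $v_n$ be arbitrary vectors of norm at most one. Start from the estimate $0$. Apply the halving step at each scale $\delta'=1,\frac12,\frac14,\dots$ exceeding $\delta$. Before each step, project the current estimate on the unit ball and subtract it from every $v_n$. The rates form a geometric series with sum at most $C\tau_-/(\delta K)$.

Repeat with $A$ and $B$ exchanged, and combine the two group averages. This proves $R(\delta)\le C\tau_-/(\delta K)$. ∎

### C. Proof of Corollary 1

Write $\mathcal C=\log(1+N\bar P)$.

*Lower bounds.* In either model, the Gaussian entropy bound and Cauchy–Schwarz show that slot $t$ conveys at most $\log(1+N)+\log(1+\mathbb E\sum_n|X_{n,t}|^2)$ nats. So $T$ slots convey at most $2T\mathcal C$ nats. A vector uniform on $[-D^{-1/2},D^{-1/2}]^D$, about which $I$ nats are known, has mean squared estimation error at least $ce^{-2I/D}$.

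For superposition, give all devices the same such vector. This yields $R(\delta)\ge c/\mathcal C$ for a small constant $\delta$.

For scheduling, give the devices independent such vectors. They remain independent given the server's observations, because each output depends on one publicly selected device. By convexity, the mean squared error of the average is at least $(c/N)e^{-4T\mathcal C/(ND)}$. Hence $R(c/\sqrt N)\ge cN/\mathcal C$.

Theorem 3 now gives both lower bounds.

*Upper bounds.* By Kashin's representation [25], there is a $D\times2D$ matrix with orthonormal rows such that every unit vector is the image of a vector with entries at most $C/\sqrt D$ in magnitude. It therefore suffices to average $2D$ coordinates in $[-1,1]$ with root mean squared error $c\delta$. Unbiased random signs from $b=\lceil C/\delta^2\rceil$ devices, sampled with replacement, achieve this accuracy. Independent repetition over coordinates, or over groups of coordinates, makes the failure probability vanish.

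Under scheduling, round-robin transmission gives each device rate $c\mathcal C/N$. The devices can send the sampled signs. Alternatively, all devices can send unbiased roundings on a grid of spacing $c\min(1,\delta\sqrt N)$. Thus

$$R(\delta)\le\frac C{\mathcal C}\min\Big\{\delta^{-2},\ N\log\big(2+\tfrac1{\delta\sqrt N}\big)\Big\}.$$

Taking $\alpha_j=c2^{-|j-j_*|/4}$ with $j_*=\lfloor\log_2\sqrt N\rfloor$ in (1) gives $\tau_+\le C\sqrt NK/\mathcal C$.

Under superposition, allot $\ell$ slots to each symbol. A device transmits, inverting its gain, in the first of these slots with $|h_n|^2\ge1/2$. It misses all of them with probability at most $2^{-\ell}$. Put $S=(N\bar P)^{1/8}$.

Suppose first that $b+1\le S$. Use one sample of $b$ devices for each group of $\lfloor\log S/\log(b+1)\rfloor$ coordinates. Each sampled device writes its signs as zero-one digits in base $b+1$ and multiplies the resulting integer by $S$. The digits add without carries. The peak power is at most $2S^4\le N\bar P$, and the average power is at most $2bS^4/N\le\bar P$. With $\ell=O(\log(2/\delta))$, rounding recovers all digit sums except with probability $b2^{-\ell}+\ell e^{-S^2/4}\le c\delta^2$. Hence $R(\delta)\le C\log^2(2/\delta)/\mathcal C$.

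If $b+1>S$, then $\log N\le\mathcal C\le C\log(2/\delta)$. Let all devices send their coordinates uncoded at constant amplitude, with $\ell=O(\log N)$ and $O(\ell)$ repetitions. This gives $R(\delta_0)\le C\log^2N$, and Lemma 1 gives $R(\delta)\le C\log^3(2/\delta)$.

In both cases $R(\delta)\le C\log^4(2/\delta)/\mathcal C$. Taking $\alpha_j=2^{-j-1}$ in (1) gives $\tau_+\le CK/\mathcal C$. ∎
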